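# A Planar Proof of the Structure Theorem for Orthogonally Invariant Measures

Claude

*Autonomous unpublished manuscript*

Munch proved that an orthogonally invariant measure with injective covariance on an infinite dimensional, separable real Hilbert space is a scale mixture of Gaussian measures, and that the mixture is unique once normalized. We give a short proof of this theorem in full. It uses the reflections of a plane, the Cramér–Wold theorem, and the strong law of large numbers for squares of independent normal variables. No limit theorem is applied to the unknown measure. We then use Anderson's inequality to recover the optimality of spline algorithms for error functionals with convex, symmetric sublevel sets. An example shows that adaption can help within that class.

## 1. Introduction

In average case approximation one recovers $Ax$, for a bounded operator $A$ on a Hilbert space $\mathscr H$, from finitely many linear observations of $x$. The error is averaged over a probability measure $\mu$. Wasilkowski and Woźniakowski [20] introduced the *orthogonally invariant* measures as a class for which adaptive observations do not reduce the mean squared error.

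The main theorem of Munch [14, Theorem 2.2] identifies this class. Write $\mu_K$ for the centered Gaussian measure with covariance $K$. If $\mathscr H$ is real, separable and infinite dimensional, and $\mu$ is orthogonally invariant with injective covariance $C$, then

$$\mu=\mu_C^\nu:=\int_0^\infty \mu_{tC}\,d\nu(t),\qquad \int_0^\infty t\,d\nu(t)=1, \tag{1}$$

for a probability measure $\nu$ on $[0,\infty)$, and the pair $(C,\nu)$ is unique. Such mixtures also occur in Crawford's work [4] on elliptically contoured measures.

Munch reduces (1) to Schoenberg's theorem [17] on radial positive definite functions, whose probabilistic form is due to Freedman [6]. That theorem carries the difficulty, and it has been reproved often; see the survey in [10]. Ressel [16] uses the Hausdorff moment problem. Other proofs approximate Gaussian measures by projections of high dimensional spheres and then pass to a limit of mixing measures [5, 18].

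The shortest earlier proof known to me is Kelker's [7], in the form given by Khoshnevisan [8]; see also Kingman [9]. To obtain (1) by that route one proceeds as follows.

1. Show that the Fourier transform of $\mu$ is radial.
2. Integrate it against a Gaussian measure on $\mathbb R^n$. This gives the Laplace transform of the mean square of $n$ coordinates.
3. Let $n\to\infty$. The Gaussian side needs the law of large numbers. The side of $\mu$ needs de Finetti's theorem, or a substitute such as Helly selection or the continuity theorem for Laplace transforms.
4. Recover $\mu$ by uniqueness of Fourier transforms, and identify $\nu$ by uniqueness of Laplace transforms.

The proof in Section 2 keeps only two of these tools: the law of large numbers for Gaussian coordinates, and Fourier uniqueness in the form of the Cramér–Wold theorem. We divide a random vector $X$ of law $\mu$ by the modulus of one coordinate. A calculation in the plane shows that, away from $X=0$, the quotient has *exactly* the law it would have if $X$ were Gaussian. A Gaussian vector can be recovered from its quotient by rescaling the coordinates to have mean square one. The same rescaling therefore turns $X$ into a Gaussian vector. The measure $\nu$ appears as the law of an explicit function of $X$, so its uniqueness is immediate.

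The ingredients have precedents. It is classical that ratios of spherically distributed coordinates have the same law as in the normal case [2, 15]. Letac [11] studies characterizations of normality through the direction of a vector, also in Hilbert space. Closest in method is Mukherjee's proof [13] of the Herschel–Maxwell theorem. He compares directions in $\mathbb R^n$ with Gaussian ones and applies the strong law on both sides, the coordinates being independent by hypothesis. The limiting mean square itself occurs in [8], and in [14] as a remark following the theorem. What I have not seen elsewhere is the use of one exact identity for the quotient to replace the convergence argument for $\mu$.

Section 3 is an application and is not needed for (1). It rederives the optimality of spline algorithms [14, Theorem 3.3]. It also shows that the general inequality on adaption in [14, Theorem 3.8] is false as stated, and proves that inequality for Gaussian measures and, under a moment condition, for homogeneous errors.

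## 2. Orthogonally Invariant Measures

Throughout, $\mathscr H$ is an infinite dimensional, separable real Hilbert space, and $\overset d=$ denotes equality in law. We use two textbook facts.

* *Cramér–Wold.* The law of a random vector $Y$ in $\mathscr H$ is determined by the laws of $(Y,f)$, $f\in\mathscr H$.
* *Strong law.* If $Z_1,Z_2,\dots$ are independent standard normal variables, then $n^{-1}\sum_{j\le n}Z_j^2\to1$ almost surely.

Let $C$ be an injective positive nuclear operator, so that $\langle f,g\rangle=(Cf,g)$ is an inner product. The word *orthonormal* will always refer to this inner product. For $\langle w,w\rangle=1$ define the linear involution

$$Q_wx=2(x,w)\,Cw-x .$$

Call a random vector $X$ *invariant* if $Q_wX\overset d=X$ for every such $w$. As in [14, 20], a symmetric Borel probability measure $\mu$ with finite second moment and injective covariance $C$ is *orthogonally invariant* if it is the law of a vector invariant for this $C$.

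Let $G$ have law $\mu_C$. Then $G$ is invariant, because $(Q_wG,f)=(G,\,2\langle w,f\rangle w-f)$ is centered normal with variance $\langle f,f\rangle$.

Fix an orthonormal sequence $u_1,u_2,\dots$, put $u=u_1$, and define a Borel function $R:\mathscr H\to[0,\infty]$ by

$$R(x)=\limsup_{n\to\infty}\Big(\frac1n\sum_{j=1}^n(x,u_j)^2\Big)^{1/2}.$$

It satisfies

$$R(tx)=tR(x)\quad(t>0),\qquad R(Q_wx)=R(x),\qquad R(G)=1\ \text{ a.s.} \tag{2}$$

The second identity holds because the sequences $(Q_wx,u_j)$ and $-(x,u_j)$ differ by $2(x,w)\langle w,u_j\rangle$, which is square summable by Bessel's inequality. The third is the strong law.

Finally, write $x^*=x/|(x,u)|$ whenever $(x,u)\ne0$.

**Proposition 2.1.** *Let $X$ be invariant and almost surely nonzero. Then $X^*$ is almost surely defined, is independent of $R(X)$, and has the law of $G^*$.*

*Proof.* Given $f\in\mathscr H$, write $f=au+bv$ with $u,v$ orthonormal, and put $z(x)=(x,u)+i(x,v)$. For $w=u\cos\alpha+v\sin\alpha$, the map $Q_w$ acts on $z$ as a reflection of the complex plane:

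$$z(Q_wx)=2\operatorname{Re}\big(e^{-i\alpha}z(x)\big)\,e^{i\alpha}-z(x)=e^{2i\alpha}\,\overline{z(x)} .$$

Since $Q_w$ preserves both $R$ and the law of $X$, averaging over $\alpha\in[0,\pi]$ gives

$$\big(R(X),\,z(X)\big)\overset d=\big(R(X),\,|z(X)|e^{i\theta}\big), \tag{3}$$

where $\theta$ is uniform on $[0,2\pi]$ and independent of $X$.

As $\cos\theta\neq0$ a.s., (3) shows that the event $\{(X,u)=0,\ (X,f)\ne0\}$ is null. Letting $f$ run through a countable dense set, and using $X\ne0$, we get $(X,u)\ne0$ a.s. Now (3) yields

$$\big(R(X),\,(X^*,f)\big)\overset d=\Big(R(X),\ \frac{a\cos\theta+b\sin\theta}{|\cos\theta|}\Big).$$

The fraction is independent of $R(X)$. It has the law of $(G^*,f)$, by the same formula applied to $G$. So, conditionally on any event $\{R(X)\in B\}$ of positive probability, $(X^*,f)$ has the law of $(G^*,f)$ for every $f$. By Cramér–Wold, the conditional law of $X^*$ is that of $G^*$. ∎

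**Theorem 2.2** (Munch). *Let $\mu$ be an orthogonally invariant measure, with injective covariance $C$, on an infinite dimensional, separable real Hilbert space. Then $\mu=\mu_C^\nu$ for a probability measure $\nu$ on $[0,\infty)$ of mean one, namely the law of $R^2$ under $\mu$. No other pair consisting of a positive nuclear operator and a probability measure of mean one represents $\mu$ in this way.*

*Proof.* Let $X$ be invariant, and suppose first that $X\ne0$ a.s. By (2), $0<R(G^*)<\infty$ a.s. By the proposition the same holds for $R(X^*)$, and hence for $R(X)$. Moreover,

$$\frac{X}{R(X)}=\frac{X^*}{R(X^*)}\ \overset d=\ \frac{G^*}{R(G^*)}=G .$$

The left side is a function of $X^*$, so it is independent of $R(X)$. Thus $X$ has law $\mu_C^\nu$, where $\nu$ is the law of $R(X)^2$.

For a general $X$ of law $\mu$, apply this conditionally on $\{X\ne0\}$, an event preserved by every $Q_w$. The remaining mass sits at the origin, where $R=0$, and becomes an atom of $\nu$ at $0$.

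Any mixture $\mu_K^\lambda$ has covariance $\big(\int t\,d\lambda(t)\big)K$. Hence $\nu$ has mean one, and every representation $\mu=\mu_K^\lambda$ with $\lambda$ of mean one has $K=C$. By (2), $R^2=t$ almost surely under $\mu_{tC}$. Therefore $\lambda$ is the law of $R^2$ under $\mu$, that is, $\lambda=\nu$. ∎

*Remarks.* (a) Conversely, each measure (1) with $C$ injective is orthogonally invariant, since every $\sqrt t\,G$ is invariant.

(b) Symmetry of $\mu$ was not used, and moments entered only in the last paragraph. Every invariant vector thus has law $\mu_C^\nu$ for a unique probability measure $\nu$ on $[0,\infty)$.

(c) Replace $\mathscr H$ by $\mathbb R^{\mathbb N}$, let $C$ be the identity and $u_j$ the coordinate vectors, and take $f,v,w$ finitely supported. The same argument then proves Freedman's theorem that an infinite spherically symmetric sequence is a scale mixture of independent standard normal sequences.

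## 3. Approximation of Linear Operators

Let $\mu$ be as in Theorem 2.2. We realize it as the law of $X=\tau G$, where $\tau\ge0$ is independent of $G$ and $\mathbb E\tau^2=1$. Let $A$ be a bounded operator on $\mathscr H$.

*Information* is a map $Nx=y\in\mathbb R^n$ with $y_i=(x,g_i(y))$, where $g_i(y)$ is a Borel function of $y_1,\dots,y_{i-1}$. We use the customary normalization that $g_1(y),\dots,g_n(y)$ are orthonormal for each $y$. The information is *non-adaptive* if the $g_i$ are constant. Freezing them at a given $y$ produces non-adaptive information $N_y$.

A Borel function $E:\mathscr H\to[0,\infty)$ is *allowable* if all sets $\{E<t\}$ are convex and symmetric. The *radius* $r(N)$ is the infimum of $\mathbb E\,E(AX-\varphi(NX))$ over Borel algorithms $\varphi:\mathbb R^n\to\mathscr H$. Put

$$m(y)=\sum_{i=1}^n y_i\,Cg_i(y),\qquad G_y=G-\sum_{i=1}^n(G,g_i(y))\,Cg_i(y),\qquad h(s,y)=\mathbb E\,E(sAG_y).$$

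As in [14, 19], we use Anderson's inequality ([1]; see [3, Section 2.8] for infinite dimensions). It states that if $W$ is a centered Gaussian vector in $\mathscr H$ and $B$ is a convex, symmetric Borel set, then $\mathbb P(W-d\in B)\le\mathbb P(W\in B)$ for all $d\in\mathscr H$.

**Theorem 3.1.** *Let $E$ be allowable and let $N$ be any information.*

(a) *The spline algorithm $\varphi(y)=Am(y)$ is optimal, and $r(N)=\mathbb E\,h(\tau,NX)$.*

(b) *Suppose that $r(N)<\infty$ and $E=F\circ q$, where $q$ is a continuous norm and $F$ is an increasing bijection of $[0,\infty)$. Then the optimal algorithm is unique up to null sets for the law of $NX$.*

(c) *Suppose that $\tau=1$, or that $E$ is homogeneous of degree $p>0$ and $\mathbb E\tau^p<\infty$. Then*

$$r(N)\ge\inf_y r(N_y). \tag{4}$$

*Proof.* We first condition on the observations, as Wasilkowski [19] does in the Gaussian case. We claim that, given $\tau=s$ and the observations $y_1,\dots,y_k$, the vector $X$ has the law of

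$$\sum_{i\le k}y_i\,Cg_i+sG^{(k)},\qquad\text{where } G^{(k)}=G-\sum_{i\le k}(G,g_i)\,Cg_i,\quad g_i=g_i(y).$$

This is clear for $k=0$. If it holds for some $k<n$, then $g_{k+1}$ is determined, and in this representation the next observation is $s(G,g_{k+1})$. That variable is jointly Gaussian with $G^{(k+1)}$ and uncorrelated with it, hence independent of it. This proves the claim for $k+1$.

Consequently, given $\tau=s$ and $NX=y$, the error $AX-\varphi(y)$ has the law of $W-d$, where $W=sAG_y$ and $d=\varphi(y)-Am(y)$. Anderson's inequality gives

$$\mathbb P\big(E(W-d)\ge t\big)\ge\mathbb P\big(E(W)\ge t\big),\qquad t>0. \tag{5}$$

Integration over $t$, and then over $(s,y)$, proves (a).

For (b) we repeat Munch's convexity argument. If $\varphi$ is optimal, then for almost every $(s,y)$ equality holds in (5) for almost all $t$. Thus $q(W-d)$ has the law of $q(W)$, and by symmetry so does $q(W+d)$. The continuous nonnegative function $q(x-d)+q(x+d)-2q(x)$ therefore has mean zero at $x=W$. It vanishes on the support of the centered Gaussian vector $W$, which contains $0$. Hence $d=0$.

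For (c), part (a) gives $r(N_y)=\mathbb E\,h(\tau,y)$. If $\tau=1$, then (4) is immediate. In the homogeneous case $h(s,y)=s^ph(1,y)$, so

$$r(N)\ge\mathbb E\tau^p\cdot\inf_yh(1,y)=\inf_y r(N_y).\qquad ∎$$

The Gaussian case of (c) is due to Wasilkowski [19], and the case of squared error is treated in [20, 12]. In [14, Theorem 3.8], inequality (4) is asserted for every allowable $E$ and every orthogonally invariant $\mu$. This fails because an observation carries information about $\tau$, and the best next observation may depend on $\tau$.

**Example 3.2.** Let $\tau$ take the values $1/5$ and $7/5$ with equal probability, so that $\mathbb E\tau^2=1$ and $\mathbb E\tau=4/5$. Take $A=I$, $n=2$, and the even convex functional

$$E(x)=(x,u_1)^2+\frac{|(x,u_2)|}{\mathbb E|(X,u_2)|}+(x,u_3)^2 .$$

For non-adaptive information, $(G_y,u_j)$ has variance $\sigma_j^2=1-\langle g_1,u_j\rangle^2-\langle g_2,u_j\rangle^2\le1$. By Theorem 3.1(a) and Bessel's inequality, the radius is

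$$\sigma_1^2+\sigma_2+\sigma_3^2\ \ge\ \sigma_1^2+\sigma_2^2+\sigma_3^2\ \ge\ 3-2=1 .$$

Now define adaptive information $N$ by $g_1=u_1$, with $g_2=u_2$ if $|y_1|<1$ and $g_2=u_3$ otherwise. Then $h(s,y)$ equals $s^2$ in the first case and $5s/4$ in the second. With $Z=(G,u_1)$ we obtain

$$r(N)=1+\mathbb E\Big[\big(\tau^2-\tfrac54\tau\big)\mathbf 1_{\{\tau|Z|<1\}}\Big]=1-\frac{21}{200}\,\mathbb P\Big(\frac57\le|Z|<5\Big)<1 .$$

So $N$ is strictly better than every non-adaptive choice of two observations.

The discrepancy comes from formula (11) of [14]. There the conditional covariance, given $\tau^2=t$ and $NX=y$, is written as $t$ times the covariance of $G_{y/\sqrt t}$. By the proof of Theorem 3.1 it is $t$ times the covariance of $G_y$. The two agree for non-adaptive information, and the structure theorem is unaffected.
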